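# How explosive can the regimes of a stationary non-homogeneous Markov-switching model be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of maximum likelihood for non-homogeneous Markov-switching autoregressions assumes that the model is ergodic. The matrix-norm criterion used to check this requires a stable regime. We determine how far this can be relaxed for linear Gaussian regimes, measuring the instability of regime $x$ by the modulus $D_x>0$ of the product of its characteristic roots. Whatever the switching mechanism, a stationary solution can exist only if $\sum_x1/D_x>1$. Conversely, any numbers $D_1,\dots,D_M$ satisfying this inequality are realized by a geometrically ergodic scalar model with transition probabilities bounded away from zero. The order of this model depends on the $D_x$, and its switching uses piecewise linear functions of the lagged values. In particular, over all orders, two regimes can both expand volumes by any factor smaller than 2, and never by 2. The maximum likelihood estimator of the regime parameters is consistent on compact sets around these examples.

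## Introduction

A time series with regime switching can be stationary although some of its regimes are explosive. When the switching reacts to past observations, it acts as a controller, and one may hope to do without any stable regime. This paper asks how much instability such a controller can absorb.

We work with the Non-Homogeneous Markov-Switching AutoRegressive (NHMS-AR) models of Ailliot and Pène [1], with linear Gaussian regimes. Let $E=\{1,\dots,M\}$ with $M\ge2$, and write $S_k=(Y_{k-s+1},\dots,Y_k)$.

**Hypothesis 1.** *The process $\{X_k,Y_k\}$ takes its values in $E\times\mathbb R$ and satisfies the following conditions.*

- *Given the past, $X_k$ has distribution $p_1(\cdot\mid X_{k-1},S_{k-1})$, where $p_1$ is a measurable kernel.*
- *We have*
$$Y_k=\beta_0^{(X_k)}+\sum_{j=1}^s\beta_j^{(X_k)}Y_{k-j}+\sigma^{(X_k)}\epsilon_k ,$$
*where $\sigma^{(x)}>0$ and $\epsilon_k$ is standard Gaussian and independent of $X_k$ and of the past.*

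Let $\Lambda_x$ be the companion matrix of regime $x$ and let $e=(0,\dots,0,1)'$. Then
$$S_k=\Lambda_{X_k}S_{k-1}+\big(\beta_0^{(X_k)}+\sigma^{(X_k)}\epsilon_k\big)e .$$
We set
$$D_x:=|\beta_s^{(x)}|=|\det\Lambda_x|,\qquad \kappa:=\sum_{x\in E}\frac1{D_x},$$
and assume throughout that every $D_x$ is positive. Regime $x$ multiplies volumes by $D_x$, and it has an explosive root as soon as $D_x>1$.

The consistency theorem of [1] for the Maximum Likelihood Estimator (MLE) assumes ergodicity. Later work has weakened its lower bound on the transition probabilities, but still starts from a stationary ergodic process [10, 14]. In [1, Remark 7], ergodicity is obtained from the condition $\sum_xp_1(x\mid x',y)\|\Lambda_x\|^2<1$ for large $y$. It is observed there that some regimes may then be unstable. However, this condition forces $\min_xD_x<1$. So does the usual criterion for homogeneous switching, namely that the top Lyapunov exponent is negative [7] (see also [16]).

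Several related results are known.

- For threshold models, exact ergodicity regions are known in order one [4, 13]. In higher order, stability is expressed through a Lyapunov exponent of the dynamics at infinity [5], which is rarely explicit.
- Simpson [15] showed that a piecewise linear map of the plane can be asymptotically stable although its pieces expand area.
- In control theory, Jungers and Mason [9] studied the stabilization of linear systems by switching. Dettmann, Jungers and Mason [6] obtained obstructions in terms of determinants. These are volume arguments, like those behind the data-rate theorem [12].

Our necessary condition $\kappa>1$ is a stochastic form of these volume arguments, and it needs no moment assumption. The main result is the converse: every $(D_x)$ with $\kappa>1$ occurs. The difficulty is that all regimes are needed to hold the state in place, so none can be set aside for recovering from a large shock. Moreover, the matrices of a scalar autoregression differ only in their last row. To our knowledge, such a converse has not been proved before, even for deterministic switched systems.

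Section 1 states the two results. Section 2 describes the model that attains the bound, and establishes its ergodicity and the consistency of the MLE. The remaining proofs are in two appendices.

## 1 A sharp condition for stationarity of NHMS-AR models

We write $H(\cdot\mid\cdot)$ for conditional Shannon entropy. For $0\le\pi\le1/M$, let $H_\pi$ be the entropy of the probability vector $(\pi,\dots,\pi,1-(M-1)\pi)$. The first theorem is proved in Appendix A.

**Theorem 2.** *Assume Hypothesis 1, and assume that $\{X_k,Y_k\}$ is strictly stationary. Then*
$$\mathbb E[\log D_{X_1}]<H(X_1\mid S_1)-H(X_1\mid S_0).\tag{1}$$
*Consequently $\kappa>1$. More precisely, if $p_1\ge\pi$ everywhere, then $\log\kappa>H_\pi$.*

**Theorem 3.** *Let $D_1,\dots,D_M$ be positive numbers with $\kappa>1$, and let $p\ge2$. Let $s=3N$, where $N\ge2$ is any integer such that $\kappa^N>M^3$. Then there exist*

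- *coefficients $(\beta_j^{(x)})_{1\le j\le s,\,x\in E}$ with $|\beta_s^{(x)}|=D_x$,*
- *continuous piecewise linear functions $g_1,\dots,g_M$ on $\mathbb R^s$,*
- *a number $\pi\in(0,1/M)$,*

*with the following property. For the kernel*
$$p_1(x\mid x',y)=\pi+(1-M\pi)\,\frac{e^{-g_x(y)}}{\sum_{x''}e^{-g_{x''}(y)}},\tag{2}$$
*and for all intercepts and all $\sigma^{(x)}>0$, the Markov chain $\{X_k,S_k\}$ is aperiodic, positive Harris recurrent and geometrically ergodic. Its stationary distribution has a moment of order $p$. This remains true, with the same kernel, for all coefficients in a neighborhood of $(\beta_j^{(x)})$.*

Theorem 3 is proved in Section 2 and Appendix B. Together, the two theorems show that $(D_1,\dots,D_M)$ belongs to a stationary NHMS-AR model of some order if and only if
$$\frac1{D_1}+\dots+\frac1{D_M}>1.$$
Taking equal $D_x$ in Theorem 3 gives a quantitative form.

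**Corollary 4.** *Let $\Delta(M,s)$ be the supremum of $\min_xD_x$ over the stationary models of order $s$ with $M$ regimes. If $s\ge6$ is a multiple of 3, then*
$$M^{1-9/s}\le\Delta(M,s)\le M .$$
*No stationary model has $\min_xD_x\ge M$.*

**Remark 5.** The model fitted to the lynx data in [1] has two regimes and a logistic link in a single lag $Y_{k-r}$. Its transition probabilities are at least $\pi=\min_x\min(\pi_-^{(x)},\pi_+^{(x)})$. By Theorem 2, stationarity of this model requires
$$\min(D_1,D_2)<2\,\pi^\pi(1-\pi)^{1-\pi}.$$
We do not claim that this bound is sharp within the one-lag family. The kernel (2) belongs to the larger class allowed in [1, Remarks 8 and 10].

**Remark 6.** Suppose that $p_1$ depends neither on $X_{k-1}$ nor on the oldest lag $Y_{k-s}$. Let $U=(Y_{-s+2},\dots,Y_0)$, which is a function of $S_0$ and also of $S_1$. Then
$$H(X_1\mid S_0)=H(X_1\mid U)\ge H(X_1\mid S_1),$$
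and (1) gives $\min_xD_x<1$. Thus a stationary threshold model whose delay is smaller than its order always has a regime that contracts volumes.

## 2 An NHMS-AR model attaining the bound

### 2.1 The model

For a word $w=x_1\cdots x_n$ over $E$, write $|w|=n$ and $\Lambda_w=\Lambda_{x_n}\cdots\Lambda_{x_1}$. The empty word gives the identity. Following the control literature [9], we call $(\Lambda_x)$ *stabilizable* if $\inf_w\|\Lambda_wy\|=0$ for every $y\in\mathbb R^s$. We first construct a stabilizable family with the prescribed determinants.

Label the regimes so that $D_1\le\dots\le D_M$, and put
$$b_x=\kappa D_x,\qquad b=b_1 .$$
Then $\sum_x1/b_x=1$ and $1<b\le M$. Divide $J=[-1,b]$ into consecutive intervals $J_x=[\alpha_{x-1},\alpha_x]$ of lengths $(1+b)/b_x$. Thus $\alpha_0=-1$, $\alpha_1=1/b$ and $\alpha_M=b$. Set
$$c_x=b+b_x\alpha_{x-1},\qquad R=4c_2 .$$
We have $c_1=0$ and $c_x>0$ for $x\ge2$. Moreover,
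$$v\mapsto c_x-b_xv\quad\text{maps }J_x\text{ onto }J.\tag{3}$$
For equal $D_x$, these maps generate an expansion in a negative base (compare [8]).

Let $\mathsf L$ be the lag of $N$ steps, $\mathsf Ly_k=y_{k-N}$. Given a large number $G$ and a small number $\tau$, consider in regime $x$ the recursion
$$(1+b_x\mathsf L)(1-\mathsf L)^2y_k=c_xG\,\big(1+(R-1)\mathsf L\big)(1+b\mathsf L)\,y_{k-1}+\tau\mathbf 1_{\{x=2\}}\,y_{k-1}.\tag{4}$$
The right-hand side involves lags up to $2N+1<3N$. So (4) is an autoregression of order $s=3N$ whose last coefficient is $-b_x$. Denote its companion matrix by $A_x$.

We define $\beta_j^{(x)}$ as $\kappa^{-j/s}$ times the coefficient of lag $j$ in this autoregression. Then $\beta_s^{(x)}=-D_x$. A diagonal change of basis, which does not depend on $x$, transforms $\Lambda_x$ into $\kappa^{-1/s}A_x$.

**Proposition 7.** *Assume that $N\ge2$ and $\kappa^N>M^3$. There exist $G$ and $\tau$ for which $(\Lambda_x)$ is stabilizable.*

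The proof is in Appendix B; here is the idea. The recursion consists of $N$ interleaved channels. Each channel has an unstable coordinate, which (3) keeps below a certain amplitude. Doing so uses all $M$ regimes at full efficiency.

After a shock, the amplitudes must be able to increase quickly, as in the zooming quantizers of [3]. For this reason, each use of a regime $x\ge2$ in one channel raises the amplitude of the next channel, with gain of order $G$. Repeating regime 2 then overtakes any shock.

In normal operation this coupling costs little. The amplitudes form a staircase around the cycle of channels. The top of the staircase can advance by one channel, at the cost of a factor $G$, only after an unstable coordinate has grown by a factor of about $G^N$.

### 2.2 Properties of the Markov chain

The next result, together with Proposition 7, proves Theorem 3. The Lyapunov function used in its proof is standard for switched systems (see [9]).

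**Proposition 8.** *Let $(\Lambda_x)$ be a stabilizable family of invertible companion matrices, and let $p\ge2$. There exist continuous piecewise linear functions $g_x$ and a number $\pi\in(0,1/M)$ such that the kernel (2) has all the properties stated in Theorem 3.*

*Proof.* We use the supremum norm. By compactness of the unit sphere, there is $n$ such that every $y$ admits a word $w$ with $1\le|w|\le n$ and $\|\Lambda_wy\|\le\|y\|/2$. Put $\rho=2^{-1/n}$ and
$$V(y)=\min_{|w|\le n-1}\rho^{-|w|}\|\Lambda_wy\|,\qquad g_x(y)=V(\Lambda_xy).$$
As a minimum of finitely many polyhedral norms, $V$ is Lipschitz, piecewise linear and comparable to $\|\cdot\|$.

We claim that
$$m(y):=\min_xg_x(y)\le\rho V(y).$$
If a nonempty word attains the minimum defining $V(y)$, take for $x$ its first letter. Otherwise $V(y)=\|y\|$. In that case take the first letter of a word $w$ that halves $\|y\|$, which gives $g_x(y)\le\rho^{1-|w|}\|y\|/2\le\rho V(y)$.

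Let $d_x=g_x(y)-m(y)$. Then $0\le d_x\le CV(y)$ and $p_1(x\mid x',y)\le\pi+e^{-d_x}$. Hence
$$\sum_xp_1(x\mid x',y)\,d_x^p\le M\pi\,\big(CV(y)\big)^p+M\sup_{t\ge0}t^pe^{-t}.$$
Suppose that the companion matrices of the model are within $\delta$ of the $\Lambda_x$. By Minkowski's inequality,
$$\mathbb E\big[V(S_1)^p\mid X_0=x',S_0=y\big]^{1/p}\le\big(\rho+C(M\pi)^{1/p}+C\delta\big)V(y)+C'.$$
Here $C$ depends only on $(\Lambda_x)$ and $V$, and $C'$ does not depend on $(x',y)$. Choose $\pi$ and $\delta$ so that the factor in parentheses is smaller than 1. Then $1+V^p$ satisfies a geometric drift condition towards a compact set.

The $s$-step and $(s+1)$-step transition densities of $\{X_k,S_k\}$ are continuous and positive. So the chain is irreducible and aperiodic, and compact sets are small. For such a chain, a geometric drift condition implies positive Harris recurrence, geometric ergodicity and integrability of the drift function under the stationary distribution [11, Chapters 11, 14 and 15]. ∎

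Proposition 8 also gives a small example, far from the bound, in which *every* root of *every* regime is explosive.

**Remark 9.** Consider the two regimes
$$y_k=\pm\tfrac r2\,y_{k-1}-r^2y_{k-2},\qquad 1<r<(5/4)^{1/4}.$$
All four characteristic roots have modulus $r$. Choosing the sign that makes the two terms oppose each other, we find that $v_k=r^{-k}|y_k|$ satisfies $v_k=|v_{k-2}-v_{k-1}/2|$.

Assume $v_0,v_1\le1$, so that $v_k\le1$ for all $k$. If $v_4>4/5$, then $v_4=v_2-v_3/2$, hence $v_2>4/5$ and $v_2=v_0-v_1/2$. Since $v_1+v_3\ge v_2/2$, we get
$$v_4=v_0-\tfrac12(v_1+v_3)\le1-\tfrac14v_2<\tfrac45,$$
which is a contradiction. So $v_4\le4/5$, and likewise $v_5\le4/5$. As $\frac45r^4<1$, the pair is stabilizable and Proposition 8 applies.

### 2.3 Consistency of MLE

**Corollary 10.** *Fix a kernel (2) given by Theorem 3. Let $\Theta$ be a compact set of parameters $\theta=((\beta_j^{(x)})_{0\le j\le s},\sigma^{(x)})_{x\in E}$, with positive $\sigma^{(x)}$ and with autoregressive coefficients in the neighborhood given by that theorem. Let $\theta^*\in\Theta$ be the true parameter. Then, for any initial distribution and any value of $X_0$ used in the likelihood, almost surely every limit point of the MLE gives the same stationary law of $\{Y_k\}$ as $\theta^*$.*

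*Proof.* We check the assumptions of [1, Theorem 2], as is done in [1, Corollary 9]. The kernel lies between $\pi$ and 1. The Gaussian densities are bounded and continuous in $\theta$. The two logarithmic moment conditions follow from $\mathbb E_{\theta^*}Y_0^2<\infty$. For every $\theta\in\Theta$ the chain is aperiodic and positive Harris recurrent, so it converges in total variation. Finally, the finite-dimensional stationary laws have positive densities, which is the form of absolute continuity used there (see [1, Remark 3]). ∎

## 3 Conclusions

The ergodicity and consistency results of [1] extend to models in which every regime expands volumes. When the order and the kernel are free, the exact limit of this extension is $\sum_x1/D_x>1$.

We have not determined the limit in three narrower settings:

- a fixed order, where Corollary 4 leaves a factor $M^{9/s}$;
- a prescribed lower bound $\pi$, where we only know that $\log\kappa>H_\pi$ is necessary;
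- a logistic link in a single lag.

## A Necessity: proof of Theorem 2

Given the past observations, $Y_k$ is distributed as a finite Gaussian mixture. Hence $S_0$ has a Lebesgue density $f$, which is also the density of $S_1$. Put
$$P(x\mid y)=\mathbb P(X_1=x\mid S_0=y),\qquad Q(x\mid y)=\mathbb P(X_1=x\mid S_1=y),$$
and consider the almost surely positive and finite random variable
$$Z=D_{X_1}\,\frac{f(S_1)\,Q(X_1\mid S_1)}{f(S_0)\,P(X_1\mid S_0)} .$$
Let $F_x=f\,Q(x\mid\cdot)$, and let $\phi$ be the standard Gaussian density. Since $\epsilon_1$ is independent of $(S_0,X_1)$ and $|\det\Lambda_x|=D_x$,
$$\mathbb EZ\le\sum_xD_x\iint F_x\big(\Lambda_xy+(\beta_0^{(x)}+\sigma^{(x)}t)e\big)\,dy\,\phi(t)\,dt=\sum_x\int F_x=1 .$$

Write $\xi_k=\log f(S_k)$, so that
$$\log Z=(\xi_1-\xi_0)+\log D_{X_1}+\log Q(X_1\mid S_1)-\log P(X_1\mid S_0).$$
The last three terms are integrable, and so is $\log^+Z$. Hence $(\xi_1-\xi_0)^+$ is integrable.

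Let $\xi_k^{(n)}$ be $\xi_k$ truncated to $[-n,n]$. By stationarity, $\mathbb E(\xi_1^{(n)}-\xi_0^{(n)})^+=\mathbb E(\xi_1^{(n)}-\xi_0^{(n)})^-$. By monotone convergence, $\xi_1-\xi_0$ is integrable with mean zero. Jensen's inequality now gives
$$\mathbb E\log D_{X_1}-H(X_1\mid S_1)+H(X_1\mid S_0)=\mathbb E\log Z\le0 .$$

Equality would imply $Z=1$ almost surely. Then, for some $x$ and all $y$ in a set of positive Lebesgue measure, the function $t\mapsto F_x(\Lambda_xy+te)$ would be almost everywhere equal to a positive constant. Since $\Lambda_x$ is invertible and $F_x$ is integrable, this contradicts Fubini's theorem. This proves (1).

Next, by concavity of the logarithm,
$$H(X_1\mid S_1)-\mathbb E\log D_{X_1}\le H(X_1)-\mathbb E\log D_{X_1}\le\log\kappa .$$
With (1), this gives $0\le H(X_1\mid S_0)<\log\kappa$. If $p_1\ge\pi$, then $P(x\mid y)\ge\pi$. Entropy is concave, so on this set of probability vectors it is minimal at the extreme points, where it equals $H_\pi$. Thus $H(X_1\mid S_0)\ge H_\pi$. ∎

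## B Stabilizability: proof of Proposition 7

We take $\tau=0$ until Section B.3. The letter $C$ denotes positive constants that depend only on $(D_x)$ and $N$. Asymptotic notation refers to $G\to\infty$ and is uniform in the initial state. We put $\lambda=c_2G$, and congruences are modulo $N$.

### B.1 Coordinates

Define
$$u=(1-\mathsf L)^2y,\qquad z=(1-\mathsf L)(1+b\mathsf L)y,\qquad a=\big(1+(R-1)\mathsf L\big)(1+b\mathsf L)y .$$
These three quadratic polynomials in $\mathsf L$ are linearly independent, as one sees by evaluating them at $1$ and at $-1/b$. So $(u_k,z_k,a_k)_{-N<k\le0}$ is a system of linear coordinates for the state $(y_k)_{-3N<k\le0}$.

With $I=(1+b\mathsf L)u$, the recursion (4) in regime $x_k$ becomes
$$\begin{aligned}
u_k&=-b_{x_k}u_{k-N}+c_{x_k}Ga_{k-1}, & I_k&=u_k+b\,u_{k-N},\\
z_k&=z_{k-N}+I_k, & a_k&=a_{k-N}+Rz_{k-N}+I_k .
\end{aligned}\tag{5}$$
When $a_{k-1}>0$, set $v_k=u_{k-N}/(Ga_{k-1})$. Then
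$$u_k=Ga_{k-1}\,(c_{x_k}-b_{x_k}v_k),\qquad I_k=Ga_{k-1}\,\big(c_{x_k}-(b_{x_k}-b)v_k\big).$$
In regime 1 we have $I_k=0$.

For $x\ge2$, the function $v\mapsto c_x-(b_x-b)v$ is nonincreasing. Its value at $\alpha_x$ is $b\alpha_x-1\ge\eta$, where $\eta:=b\alpha_2-1>0$. Therefore
$$x_k\ge2\ \text{ and }\ {-1}\le v_k\le\alpha_{x_k}\quad\Longrightarrow\quad\eta Ga_{k-1}\le I_k\le CGa_{k-1}\ \text{ and }\ |u_k|\le CGa_{k-1}.\tag{6}$$

Let $\mathcal W$ be the cone of states such that $a_0>0$ and
$$\tfrac12a_0\lambda^k\le u_k,\ z_k,\ a_k\le2a_0\lambda^k\qquad(-N<k\le0).$$
For a state $\xi$, we write $a(\xi)$ for its coordinate $a_0$. The section $\{\xi\in\mathcal W:a(\xi)=1\}$ is compact.

### B.2 Contraction on the cone

**Lemma 11.** *For all large $G$, there is $n$ with the following property. For every $\xi\in\mathcal W$, there is a word $w$ of length $n$ such that $A_w\xi$ lies in the interior of $\mathcal W$ and*
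$$\kappa^{-n/s}\,a(A_w\xi)<\tfrac12\,a(\xi).$$

*Proof.* We may assume that $a_0=1$. Define
$$T=\frac{N\log\lambda}{\log b},\qquad\omega=\frac{N\log\kappa}{3\log b},$$
so that $b^T=\lambda^N$ and $\kappa^{-T/3}=\lambda^{-\omega}$. Since $\kappa^N>M^3\ge b^3$, we have $\omega>1$. Fix an integer $q$ such that $q(\omega-1)>2N$, and put
$$\ell=\lfloor qT\rfloor,\qquad n=N(\ell+2).$$

*Step 1: the first $N\ell$ letters.* For $1\le k\le N\ell$, let $x_k$ be the smallest $x$ such that $v_k\in J_x$. We check by induction that $v_k\in J$, so that this rule is well defined.

As long as the rule applies, (6) gives $I_k\ge0$. So $z$ and $a$ are positive and nondecreasing along each residue class. Also $z_k\le4a_k$, because this holds initially and the increments of $a$ dominate those of $z$. By (3),
$$u_k\in Ga_{k-1}J.\tag{7}$$
There are three cases.

- For $k=1$, we have $0<v_1\le2\lambda^{1-N}/G\le1$.
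- For $2\le k\le N$, we have $a_{k-1}\ge Rz_{k-1-N}\ge\frac R2\lambda^{k-1-N}$ and $0<u_{k-N}\le2\lambda^{k-N}$. Hence $0<v_k\le4c_2/R=1$.
- For $k>N$, we use (7) at time $k-N$, together with $a_{k-1}\ge a_{k-1-N}$ and $0\in J$.

In each case $v_k\in J$. Note also that $x_k\ge2$ implies $v_k>1/b$.

*Step 2: levels.* Define integers $h_k$ by $h_k=k$ for $-N<k\le0$ and, for $1\le k\le N\ell$,
$$h_k=\begin{cases}h_{k-N}&\text{if }x_k=1,\\ \max(h_{k-N},\,h_{k-1}+1)&\text{if }x_k\ge2.\end{cases}$$
The levels are nondecreasing along each residue class, and they satisfy $h_k+N\ge1$ and
$$h_k\equiv k.\tag{8}$$
We claim that, with $W=C_0\ell^2$ and $C_0$ a large enough constant,
$$W^{-(h_k+N)}\lambda^{h_k}\le a_k\le W^{h_k+N}\lambda^{h_k}\qquad(-N<k\le N\ell).\tag{9}$$
This holds for $k\le0$, and we proceed by induction on $k$.

If $h_k=h_{k-N}$, the lower bound follows from $a_k\ge a_{k-N}$. Otherwise $x_k\ge2$ and $h_k=h_{k-1}+1$, and it follows from $a_k\ge I_k\ge(\eta/c_2)\lambda a_{k-1}$.

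For the upper bound, let $k'\equiv k$ with $-N<k'\le0$. Summing (5) gives
$$a_k=a_{k'}+R\,\frac{k-k'}N\,z_{k'}+\sum_{1\le j\le k,\ j\equiv k}\Big(1+R\,\frac{k-j}N\Big)I_j .$$
The sum has at most $\ell$ terms. If $I_j\ne0$, then $h_{j-1}\le h_k-1$ and $I_j\le C\lambda a_{j-1}$. Since $k'\le h_k$, we obtain
$$a_k\le2(1+R\ell)\lambda^{h_k}+C\ell(1+R\ell)W^{h_k+N-1}\lambda^{h_k}\le W^{h_k+N}\lambda^{h_k}.$$
This proves (9). Note that $\log W=O(\log\log G)=o(T)$.

*Step 3: the levels increase slowly.* For $h\ge0$, let $t_h$ be the first time $k\in[0,N\ell]$ at which $h_k\ge h$, if there is one. Thus $t_0=0$.

Let $h\ge1$ and suppose that $t_h$ exists. All earlier levels are smaller than $h$. Hence
$$x_{t_h}\ge2,\qquad h_{t_h-1}=h-1,\qquad h_{t_h}=h .$$
In particular $t_h>t_{h-1}$, and $t_h\equiv h$ by (8). So $t_h=t_{h-1}+1+mN$ for some integer $m\ge0$.

If $k\equiv h$ and $t_{h-1}<k<t_h$, then $h_{k-1}\ge h-1$ and $h_k<h$, which forces $x_k=1$. Therefore
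$$u_{t_h-N}=(-b)^m\,u_j,\qquad\text{where } j=t_{h-1}+1-N .$$
We bound $u_j$ in two cases.

- If $j\le0$, then $j\equiv h$ and $j<h$ give $j\le h-N$. So $|u_j|\le2\lambda^{h-N}$.
- If $j\ge1$, then $0\le j-1<t_{h-1}$, so $h_{j-1}<h-1$. By (8), this improves to $h_{j-1}\le h-1-N$. Then (7) and (9) give $|u_j|\le CW^h\lambda^{h-N}$.

On the other hand, $v_{t_h}>1/b$ and (9) give
$$u_{t_h-N}>\frac{G\,a_{t_h-1}}b\ge C^{-1}W^{-(h+N)}\lambda^h .$$
Comparing these estimates, we find $b^m\ge C^{-1}W^{-2h-N}\lambda^N$. For $h\le q+1$, this means that $m\ge T-o(T)$.

If $t_{q+1}$ existed, we would thus have $t_{q+1}\ge N(q+1)(T-o(T))>N\ell$, which is impossible. So all levels are at most $q$, and by (9),
$$a_k\le\lambda^{q+o(1)}\qquad(k\le N\ell).\tag{10}$$

*Step 4: return to the cone.* For $N\ell<k\le n$, let $x_k$ be the smallest $x\ge2$ such that $v_k\le\alpha_x$. We check by induction that $v_k\in J$, so that (6) applies at each of these times.

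For $k\le N\ell+N$, this follows from (7) and the monotonicity of $a$, as in Step 1.

For $k>N\ell+N$, (6) applies at the $N$ preceding times. It gives $a_j\ge\eta Ga_{j-1}$ for $k-N\le j\le k-1$, and $|u_{k-N}|\le CGa_{k-N-1}$. Hence
$$|v_k|\le C(\eta G)^{-N},\qquad a_{k-N}\le a_{k-1},\qquad z_{k-N}\le4a_{k-1}.$$
In particular $v_k\in J$ and $x_k=2$. Moreover, $u_{k-N}$, $z_{k-N}$ and $a_{k-N}$ are all $O(a_{k-1})$. By (5), each of $u_k$, $z_k$ and $a_k$ therefore equals $\lambda a_{k-1}(1+O(1/G))$.

This holds for the last $N$ values of $k$. So the state at time $n$ lies in the interior of $\mathcal W$.

Finally, during these $2N$ steps we have $a_k\le(1+4R)a_{k-N}+CGa_{k-1}$. With (10), this gives $a_n\le\lambda^{q+2N+o(1)}$. Since $n/s=(\ell+2)/3\ge qT/3$,
$$\kappa^{-n/s}a_n\le\lambda^{-q\omega+q+2N+o(1)}.$$
The right-hand side tends to 0 by the choice of $q$. ∎

### B.3 Reaching the cone

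For $\tau=0$, the characteristic polynomial of $A_2$ is
$$(\zeta^N+b_2)(\zeta^N-1)^2-\lambda\,\zeta^{N-1}(\zeta^N+R-1)(\zeta^N+b).$$
After division by $\lambda$, it converges to a polynomial of degree $3N-1$. So $3N-1$ of its roots stay bounded as $G\to\infty$. The sum of all the roots is $\lambda$. The remaining root is therefore $\zeta_*=\lambda+O(1)$, and it is real, simple and strictly dominant.

Its eigenvector is $y_k=\zeta_*^k$, for which $u_k$, $z_k$ and $a_k$ all equal $\lambda^k(1+o(1))$ when $-N<k\le0$. So this eigenvector lies in the interior of $\mathcal W$.

We now fix $G$ so large that these facts and Lemma 11 hold, and we let $\tau$ vary, keeping the same coordinates and the same cone. For all sufficiently small $\tau\ne0$, the following three properties hold.

1. The conclusion of Lemma 11 is still true. Indeed, it is an open condition, the section of $\mathcal W$ is compact, and there are finitely many words of length $n$.
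2. The matrix $A_2$ has a simple, strictly dominant, positive eigenvalue, with an eigenvector in the interior of $\mathcal W$.
3. The matrices $A_1$ and $A_2$ have no common eigenvalue. Indeed, $\tau$ subtracts $\tau\zeta^{s-1}$ from the characteristic polynomial of $A_2$, while the eigenvalues of $A_1$ are nonzero and do not depend on $\tau$.

Fix such a $\tau$. Property 3 implies that $A_1$ and $A_2$ have no nontrivial common invariant subspace, by a classical argument for companion matrices (see [2]). To recall it, write $A_2-A_1=e\,\varphi$ with $\varphi$ a linear form, and let $F\ne\{0\}$ be invariant under both matrices. If $\varphi$ vanished on $F$, the two matrices would agree on $F$ and would share an eigenvalue. So $\varphi$ does not vanish on $F$, and $e\in F$. Since $e$ is a cyclic vector of $A_1$, we get $F=\mathbb R^s$.

Let $\xi\ne0$. The vectors $A_w\xi$ span an invariant subspace, hence all of $\mathbb R^s$. So one of them has a nonzero component along the dominant eigenvector of $A_2$. By property 2, applying a high power of $A_2$ sends this vector into $\mathcal W$ or $-\mathcal W$.

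We then apply property 1 repeatedly. On $\mathcal W$, the norm is comparable to $a(\cdot)$. It follows that
$$\inf_w\ \kappa^{-|w|/s}\,\|A_w\xi\|=0 .$$
Since the $\Lambda_x$ are simultaneously similar to the $\kappa^{-1/s}A_x$, the family $(\Lambda_x)$ is stabilizable. ∎
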